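# Load-Bearing Voids in a Discretized Phase-Field Relaxation of Von Mises Stress Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the phase-field relaxation of Burger and Stainko for degenerate stress criteria of von Mises type, discretized with linear displacements and constant stresses. Its parameter $\beta$ has to be small if no admissible state is to be lost. We show that once $\beta$ falls below the order of the mesh size $h$, an oscillating artificial stress lets the void carry load.

For a tension problem on the standard simplicial grid in two and three dimensions, with Poisson ratio zero, no value of $\beta$ makes the 0–1 reformulation exact. Above an explicit multiple of $h$ an admissible state is lost, and below it the empty design is accepted. In the second range the mass of every global phase-field minimizer tends to zero as $\epsilon\to0$ and $h/\epsilon\to0$, where $\epsilon$ is the interface width, provided the mass term has weight greater than $1/\sqrt2$. Forcing the artificial stress to vanish in the void, by a bound of the same type, only moves the threshold to $h\epsilon$.

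In the plane we treat uniform refinements of an arbitrary triangulation, with a safe load of nonzero resultant on a boundary segment. Designs in which a small fixed gap separates the load from the support are feasible for $\beta\le ch$ and infeasible for $\beta\ge Ch$. For fixed $\epsilon$ and $\beta=o(h^{3/2})$ we identify the limit problem, which is determined by the directions of the mesh.

**Keywords:** Topology Optimization, Local Stress Constraints, Phase-Field Methods, Volumetric Locking.

**AMS Subject Classification:** 74P05, 74P15, 74S05, 65N30, 49J45.

## 1 Introduction

Local stress constraints are difficult to impose in topology optimization, because they must disappear together with the material. The usual response is to perturb them (cf. [8, 11]). Burger and Stainko [7] proposed an alternative based on work of Stolpe and Svanberg [17]. They rewrite the mechanical constraints as linear inequalities involving an artificial stress and a small parameter $\beta$, and they replace the 0–1 condition by a Cahn–Hilliard penalty. For bounds on all stress components they prove existence of solutions and a uniform constraint qualification. They also formulate the scheme for von Mises constraints, and describe the reformulation as exact after discretization if the parameter is chosen suitably. This paper determines limits on that choice in the von Mises case.

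We first fix the setting. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded polyhedral Lipschitz domain. The support $\Gamma_D$ and the loaded boundary $\Gamma_N$ are disjoint closed subsets of $\partial\Omega$ of positive measure. We assume that $\Gamma_N$ is convex and lies in the relative interior of one face of $\Omega$. For a bounded traction $\mathbf t$ we write
$$\ell(\mathbf v)=\int_{\Gamma_N}\mathbf t\cdot\mathbf v\,da,\qquad \mathbf f=\int_{\Gamma_N}\mathbf t\,da .$$
The elasticity tensor $\mathbf C$ is constant, symmetric and positive definite, and $\mathbf e(\mathbf v)$ is the symmetric gradient.

Meshes are simplicial, shape-regular and quasi-uniform, have size comparable to $h\le1$, and resolve $\Gamma_D$ and $\Gamma_N$. The continuous piecewise linear functions form the space $\mathcal V^h$, with nodal interpolation $\mathcal I^h$. The piecewise constants form the space $\mathcal W^h$, with $L^2$-projection $\mathcal P^h$. By $\mathcal V^h_0$ we denote the fields in $(\mathcal V^h)^d$ that vanish on $\Gamma_D$.

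The stress criterion $\Phi$, scaled to have bound one, is a seminorm on symmetric matrices with kernel $\mathbb R\mathbf J$, where
$$\mathbf J=\mathbf I,\qquad\text{or}\qquad d=2\ \text{ and }\ \mathbf J=\operatorname{diag}(1,-1).$$
The first case contains the three-dimensional von Mises criterion and the plane criterion of [7] written in principal stresses. The second contains the componentwise formula of [7] and its conservative linearization. In both cases $\mathbf J:\nabla\mathbf v=\operatorname{div}(\mathbf J\mathbf v)$.

With $W(\rho)=\rho(1-\rho)$, the objective functional is
$$M^\epsilon(\rho)=\int_\Omega\Big(\gamma\rho+\frac\epsilon2|\nabla\rho|^2+\frac1\epsilon W(\rho)\Big)d\mathbf x .$$
Discretizing [7, (3.2)] as in [7, Section 4] and eliminating auxiliary variables gives the following problem for $\rho\in\mathcal V^h$, $\mathbf u\in\mathcal V_0^h$ and symmetric $\mathbf s\in(\mathcal W^h)^{d\times d}$:
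$$
\begin{aligned}
M^\epsilon(\rho)&\to\min,\\
\textstyle\int_\Omega\mathbf s:\nabla\mathbf v\,d\mathbf x&=\ell(\mathbf v)&&\forall\,\mathbf v\in\mathcal V^h_0,\\
\beta\,|\mathbf C:\mathbf e(\mathbf u)-\mathbf s|_\infty&\le1-\mathcal P^h\rho&&\text{in }\Omega,\\
\Phi(\mathbf s)&\le\mathcal P^h\rho&&\text{in }\Omega,\\
0\le\rho\le1,\quad|\mathbf u|_\infty&\le u^{\max}&&\text{in }\Omega,\\
\rho&=1&&\text{on }\Gamma_N .
\end{aligned}\tag{1.1}
$$
Here $|\cdot|_\infty$ is the largest modulus of an entry. In the void, (1.1) only requires $\mathbf s=p\mathbf J$ for a scalar $p$, which we call a pressure. The obvious way to exclude this pressure is to add
$$\beta|\mathbf s|_\infty\le\mathcal P^h\rho .\tag{1.2}$$
We call (1.1), (1.2) the *augmented problem*. Bounds of this kind are familiar from plastic design (cf. [12]).

Some results use the *safe load condition*: there are $\theta\in(0,1)$ and a symmetric field $\mathbf s^0\in L^2$ with
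$$\Phi(\mathbf s^0)\le\theta,\qquad\int_\Omega\mathbf s^0:\nabla\mathbf v\,d\mathbf x=\ell(\mathbf v)\quad\forall\,\mathbf v\in H^1(\Omega;\mathbb R^d),\ \mathbf v|_{\Gamma_D}=0.\tag{1.3}$$
It holds whenever the completely filled domain satisfies the stress constraint with a margin. Constants $c,C>0$ may depend on the data and on the mesh family, but not on $h$, $\beta$ or $\epsilon$.

In [7, Section 2.2] the pressure in the void is regarded as harmless, since equilibrium forces it to be constant. That argument does not survive discretization. A pressure of amplitude $1/h$ with alternating signs can transmit forces of order one, and (1.1) admits the amplitude $1/\beta$. We prove the following consequences.

- **No exact parameter.** For a tension problem with $d=2,3$ and Poisson ratio zero, every $\beta$ either excludes an admissible state or admits the empty design (Theorem 2.2).
- **Severed designs.** For $d=2$, uniform refinements of any triangulation, and safe loads with $\mathbf f\ne0$, the order $\beta\sim h$ is the threshold for the feasibility of designs cut through by a small fixed gap (Theorem 4.3).
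- **The limit problem.** On the same meshes, for safe loads, fixed $\epsilon$ and $\beta=o(h^{3/2})$, the limit tests equilibrium only against slips along mesh lines (Theorem 4.4).
- **Vanishing minimizers.** In the tension problem with $\gamma>1/\sqrt2$, the optimal mass tends to zero as $\epsilon,h/\epsilon\to0$ if $\beta\le ch$. For the augmented problem this happens if $\beta=o(h\epsilon)$. Both orders are sharp, the second among designs with bounded objective value (Theorems 5.1 and 5.2).

The underlying mechanism is volumetric locking. Nagtegaal, Parks and Rice [14] showed that it can raise or remove the limit load of a discretized plastic body; see also [2]. Qin [15] studied the present pair of spaces on particular mesh families, and Zhang [18] proved its stability on Powell–Sabin grids. For bilinear elements with constant pressure, the loss of a factor $h$ in stability is due to Boland and Nicolaides [4]. Our main tool, Theorem 3.2, is an $L^1$-estimate with this sharp loss, valid on the uniform refinements of every plane triangulation.

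Sharp-interface limits of other phase-field design models, without pointwise stress constraints of the present form, are treated in [1, 3, 5]. We know of no earlier analysis of (1.1) under mesh refinement. Our results do not apply to criteria that bound the whole stress tensor, and we make no claim about the particular designs computed in [7].

Section 2 presents the tension problem, and Section 3 proves the locking estimate. Feasible sets are analyzed in Section 4 and minimizers in Section 5.

## 2 A Tension Problem

Write $\mathbf x=(x_1,\mathbf x')$, and let $\mathbf i_1,\dots,\mathbf i_d$ be the unit vectors. Our *model problem* is
$$\Omega=(0,1)\times(0,2)^{d-1},\quad\Gamma_D=\{x_1=0\}\cap\overline\Omega,\quad\Gamma_N=\{1\}\times Q,\quad\mathbf t=\tau\mathbf i_1,$$
with $\tau>0$ and $Q=[1,\tfrac{25}{24}]^{d-1}$. Let $h=1/n$, where $24$ divides $n$. We divide $\Omega$ into cubes of side $h$, each labelled by its lowest corner $\mathbf x$. Each cube is split into the $d!$ simplices spanned by the monotone edge paths from $\mathbf x$ to $\mathbf x+h(1,\dots,1)$.

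### 2.1 A Pressure that Carries the Load

**Lemma 2.1.** *In the model problem there is $p\in\mathcal W^h$ with $\int_\Omega p\,\mathbf J:\nabla\mathbf v\,d\mathbf x=\ell(\mathbf v)$ for all $\mathbf v\in\mathcal V_0^h$. On the cube with corner $\mathbf x$ it satisfies*
$$\frac{2h}{\tau}|p|\le\min\{1,\,12(1-x_1)\}.\tag{2.1}$$

*Proof.* Since $\ell(\mathbf J\mathbf v)=\ell(\mathbf v)$, we may take $\mathbf J=\mathbf I$. We have $\ell(\mathbf v)=\sum_{\mathbf x'}F(\mathbf x')v_1(1,\mathbf x')$ with nodal loads $0\le F\le\tau h^{d-1}$ that vanish outside $Q$. Extend $F$ by zero to $h\mathbb Z^{d-1}$, and put $\mathbf m=(0,\mathbf m')=h(0,1,\dots,1)$. For lattice points with $0\le x_1\le1$ define
$$G(\mathbf x)=\sum_{l=1}^{(1-x_1)/h}F(\mathbf x'+l\mathbf m').$$
This function vanishes if $x_1=1$ or $\mathbf x'\notin[0,\frac{25}{24})^{d-1}$. For $x_1<1$ it satisfies
$$G(\mathbf x-\mathbf m)-G(\mathbf x+h\mathbf i_1)=F(\mathbf x').\tag{2.2}$$

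In the cube $\mathbf x$, let $T^+$ be the simplex whose path takes the directions in the order $2,\dots,d,1$, and let $T^-$ correspond to the order $1,2,\dots,d$. Set
$$p=d!\,h^{1-d}G(\mathbf x)\ \text{ on }T^+,\qquad p=-d!\,h^{1-d}G(\mathbf x+h\mathbf i_1)\ \text{ on }T^-,$$
and $p=0$ on the other simplices. Each of the two sums has at most $(1-x_1)/h$ terms. At most $\frac1{24h}+1\le\frac1{12h}$ of them are nonzero. As $d!\le6$, this gives (2.1).

Let $a(\mathbf x)=v_1(\mathbf x+h\mathbf i_1)-v_1(\mathbf x)$. Along the path from $\mathbf x$ to $\mathbf x+\mathbf m$ with directions $2,\dots,d$, let $b(\mathbf x)$ be the sum over $k$ of the increment of $v_k$ in the step with direction $k$. Then
$$h\operatorname{div}\mathbf v|_{T^+}=b(\mathbf x)+a(\mathbf x+\mathbf m),\qquad h\operatorname{div}\mathbf v|_{T^-}=a(\mathbf x)+b(\mathbf x+h\mathbf i_1).$$
Each simplex has volume $h^d/d!$, so summation over the cubes yields
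$$\int_\Omega p\operatorname{div}\mathbf v\,d\mathbf x=\sum_{\mathbf x}\Big[G(\mathbf x)\big(b(\mathbf x)+a(\mathbf x+\mathbf m)\big)-G(\mathbf x+h\mathbf i_1)\big(a(\mathbf x)+b(\mathbf x+h\mathbf i_1)\big)\Big].$$
The terms with $b$ telescope to zero, because $b=0$ for $x_1=0$ and $G=0$ for $x_1=1$. In view of the support of $G$, we can shift the index in the term with $a(\mathbf x+\mathbf m)$ without boundary contributions. By (2.2) the result is $\sum_{\mathbf x}F(\mathbf x')a(\mathbf x)=\ell(\mathbf v)$. ∎

### 2.2 Failure of Exactness

We next examine the 0–1 reformulation before any relaxation. Consider pairs $(\chi,\mathbf u)\in\mathcal W^h\times\mathcal V_0^h$ with $\chi\in\{0,1\}$ and $|\mathbf u|_\infty\le u^{\max}$, and put $\sigma=\mathbf C:\mathbf e(\mathbf u)$.

A pair is *admissible* if $\chi\sigma$ satisfies the equilibrium equation in (1.1) and $\chi\Phi(\sigma)\le1$. It is *accepted* by the reformulation if some $\mathbf s$ satisfies that equation together with $\beta|\sigma-\mathbf s|_\infty\le1-\chi$ and $\Phi(\mathbf s)\le\chi$. Exactness means that the two notions coincide.

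**Theorem 2.2.** *Consider the model problem with $\mathbf C:\mathbf e=\mathbf e$, $\Phi(\tau\mathbf i_1\otimes\mathbf i_1)\le1$ and $\tau\le u^{\max}$. If $\beta>2h/\tau$, some admissible pair is not accepted. If $\beta\le2h/\tau$, the inadmissible pair $(0,\mathbf 0)$ is accepted.*

*Proof.* For the second assertion take $\mathbf s=p\mathbf J$ from Lemma 2.1.

For the first, let $B=[0,1]\times Q$. Put $\chi=0$ on the cubes that touch $B$ without lying in it, and $\chi=1$ elsewhere. Let $\mathbf u=\tau x_1\mathbf i_1$ at the nodes of $B$ and $\mathbf u=\mathbf 0$ at all other nodes. Then $\chi\sigma$ equals $\tau\mathbf i_1\otimes\mathbf i_1$ in $B$ and zero elsewhere, so the pair is admissible.

A simplex containing the edge from $(1,\dots,1)-h\mathbf i_2$ to $(1,\dots,1)$ is void and has $\sigma_{12}=\tau/(2h)$. There $\Phi(\mathbf s)=0$ forces $s_{12}=0$. Acceptance therefore requires $\beta\le2h/\tau$. ∎

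## 3 Locking under Uniform Refinement

To show that the effect is not tied to one grid, we let $d=2$ and fix an arbitrary *coarse* triangulation of $\Omega$ in which $\Gamma_D$ is a union of edges. Its *uniform refinement* with $h=1/n$ divides every coarse triangle into $n^2$ congruent ones by lines parallel to its sides. When (1.1) is considered, $n$ runs through values for which $\Gamma_N$ is resolved.

Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates of a coarse triangle $K$, and let $\mathbf d_i\neq\mathbf 0$ be parallel to the side $\{\lambda_i=0\}$. A *slip field* on $K$ has the form
$$\mathbf z=\mathbf J\sum_{i=1}^3g_i(\lambda_i)\,\mathbf d_i\tag{3.1}$$
with Lipschitz profiles $g_i:[0,1]\to\mathbb R$. It satisfies $\mathbf J:\nabla\mathbf z=0$.

Let $\mathcal Z$ consist of the continuous fields that vanish on $\Gamma_D$ and are slip fields on each coarse triangle. Let $X_n$ be the space of continuous piecewise linear functions on the uniform grid of $[0,1]$ with $n$ intervals, normed by $\|g\|_X=\|g\|_{L^\infty}+\|g'\|_{L^1}$. Restricting the profiles to $X_n$ defines a subspace $\mathcal Z^h\subset\mathcal Z\cap\mathcal V_0^h$.

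Nodal interpolation of (3.1) amounts to interpolation of the profiles. For $\mathbf z\in\mathcal Z$ the fields $\mathcal I^h\mathbf z$ thus lie in $\mathcal Z^h$, have uniformly bounded gradients, and converge to $\mathbf z$ uniformly and in $W^{1,1}$.

### 3.1 A Single Coarse Triangle

In terms of stream functions, the fact that piecewise linear divergence-free fields on $K$ are sums of slips is classical spline theory (cf. [9]). We need a stable version of it.

**Lemma 3.1.** *Every continuous piecewise linear field $\mathbf v$ on the refinement of $K$ can be written as $\mathbf z+\mathbf w$, where $\mathbf z$ is a slip field with profiles in $X_n$ and*
$$\|\mathbf w\|_{L^\infty(K)}+\|\nabla\mathbf w\|_{L^1(K)}+\operatorname{Var}_{\partial K}\mathbf w\le\frac Ch\|\mathbf J:\nabla\mathbf v\|_{L^1(K)}.$$

*Proof.* Replacing $\mathbf v$ by $\mathbf J\mathbf v$, we may assume $\mathbf J=\mathbf I$. The substitution $\mathbf x=A\hat{\mathbf x}+\mathbf x_0$, $\hat{\mathbf v}=A^{-1}\mathbf v$ preserves the divergence and the class of slip fields. We may therefore take $K=\{x,y\ge0,\ x+y\le1\}$.

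Denote values at $(ih,jh)$ by subscripts and components by superscripts. For $i+j<n$ put
$$a_{ij}=v^1_{i+1,j}-v^1_{ij},\qquad b_{ij}=v^2_{i,j+1}-v^2_{ij}.$$
On the lower and upper triangle of a grid square, $h\operatorname{div}\mathbf v$ takes the values
$$\alpha_{ij}=a_{ij}+b_{ij},\qquad\alpha'_{ij}=a_{i,j+1}+b_{i+1,j}.$$
Let $D_k$, $R_k$ and $S_k$ be the sums of the moduli of these values over the triangles on which $x+y$, $y$ and $x$, respectively, lies in $[kh,(k+1)h]$. Each of the three families has the sum $D=\frac2h\|\operatorname{div}\mathbf v\|_{L^1(K)}$.

The sums of consecutive terms in the list
$$b_{0k},\ a_{0k},\ b_{1,k-1},\ a_{1,k-1},\ \dots,\ b_{k0},\ a_{k0}$$
are precisely the values contributing to $D_k$. With $c_k=a_{k0}$ we obtain
$$|a_{ij}-c_{i+j}|\le D_{i+j},\qquad|b_{ij}+c_{i+j}|\le D_{i+j}.\tag{3.2}$$
Define $g\in X_n$ by $g(kh)=\sum_{l<k}c_l$, and set
$$\mathbf z=\big(v^1(0,y)-g(y)\big)\mathbf i_1+\big(v^2(x,0)+g(x)\big)\mathbf i_2+g(x+y)(\mathbf i_1-\mathbf i_2).$$
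This is a slip field, and $\mathbf w=\mathbf v-\mathbf z$ has the nodal values
$$w^1_{ij}=\sum_{l<i}(a_{lj}-c_{l+j}),\qquad w^2_{ij}=\sum_{l<j}(b_{il}+c_{i+l}).$$
By (3.2) we have $|\mathbf w|_\infty\le D$. The horizontal increment of $w^1$ and the vertical increment of $w^2$ at $(i,j)$ are bounded by $D_{i+j}$. On diagonal edges,
$$
\begin{aligned}
w^1_{i,j+1}-w^1_{i+1,j}&=\sum_{l<i}(\alpha'_{lj}-\alpha_{l+1,j})-(a_{0j}-c_j),\\
w^2_{i+1,j}-w^2_{i,j+1}&=\sum_{l<j}(\alpha'_{il}-\alpha_{i,l+1})-(b_{i0}+c_i).
\end{aligned}
$$
These increments are bounded by $R_j+D_j$ and $S_i+D_i$, respectively.

For each component we have now bounded the increments along two edges of every triangle. Each strip, row and column contains at most $2n$ triangles, so $\|\nabla\mathbf w\|_{L^1}\le ChnD=CD$. Finally, $w^1=0$ for $x=0$ and $w^2=0$ for $y=0$. The remaining boundary increments are covered by the bounds above and sum to at most $CD$. ∎

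### 3.2 The Global Estimate

**Theorem 3.2.** *On the uniform refinements of any coarse triangulation, for every $\mathbf v\in\mathcal V_0^h$ there is $\mathbf z\in\mathcal Z^h$ with*
$$\|\mathbf v-\mathbf z\|_{L^\infty(\Omega)}+\|\nabla(\mathbf v-\mathbf z)\|_{L^1(\Omega)}\le\frac Ch\|\mathbf J:\nabla\mathbf v\|_{L^1(\Omega)}.\tag{3.3}$$

*Proof.* Let $N$ be the number of coarse triangles. A vector of profiles $\mathbf g\in X_n^{3N}$ defines a possibly discontinuous field $\mathbf z(\mathbf g)$. Parametrize each coarse edge affinely over $[0,1]$. Let $\mathcal B\mathbf g$ collect the jumps of $\mathbf z(\mathbf g)$ across interior coarse edges and its traces on the edges in $\Gamma_D$.

On a side $\{\lambda_3=0\}$, the field (3.1) equals $\mathbf J\big(g_1(\xi)\mathbf d_1+g_2(1-\xi)\mathbf d_2+g_3(0)\mathbf d_3\big)$ with $\xi=\lambda_1$. Hence
$$(\mathcal B\mathbf g)(\xi)=A_1\mathbf g(\xi)+A_2\mathbf g(1-\xi)+A_3\mathbf g(0)$$
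with matrices that do not depend on $n$.

Split $X_n$ into three summands: the affine functions, and the functions vanishing at both endpoints that are even, respectively odd, about $\frac12$. The three projections are bounded uniformly in $n$, and $\mathcal B$ respects this splitting. On the first summand it is a fixed linear map between spaces of fixed finite dimension. On the other two it is multiplication by $A_1+A_2$ and by $A_1-A_2$. Applying the pseudoinverses of these three maps to the components of $\mathcal B\mathbf g$, we find $\tilde{\mathbf g}\in X_n^{3N}$ with
$$\mathcal B\tilde{\mathbf g}=\mathcal B\mathbf g,\qquad\|\tilde{\mathbf g}\|_X\le C\|\mathcal B\mathbf g\|_X .$$

Now apply Lemma 3.1 on every coarse triangle to write $\mathbf v=\mathbf z(\mathbf g)+\mathbf w$. The field $\mathbf v$ is continuous and vanishes on $\Gamma_D$, so $-\mathcal B\mathbf g$ consists of jumps and traces of $\mathbf w$. Thus $\|\mathcal B\mathbf g\|_X\le Ch^{-1}\|\mathbf J:\nabla\mathbf v\|_{L^1}$.

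The field $\mathbf z=\mathbf z(\mathbf g-\tilde{\mathbf g})$ belongs to $\mathcal Z^h$, and $\mathbf v-\mathbf z=\mathbf w+\mathbf z(\tilde{\mathbf g})$. On each coarse triangle, the supremum of $\mathbf z(\tilde{\mathbf g})$ and the $L^1$-norm of its gradient are at most $C\|\tilde{\mathbf g}\|_X$. This proves (3.3). ∎

### 3.3 Slip Fields near a Transversal Set

We call $\Sigma\subset\overline\Omega$ *transversal* if it is a finite union of closed segments, none of which contains a coarse vertex or is parallel to a coarse edge. Its $\delta$-neighbourhood in $\overline\Omega$ is denoted by $\Sigma_\delta$. The strain of a slip field cannot concentrate near such a set.

**Lemma 3.3.** *Let $\Sigma$ be transversal. There is $C$ such that, for all sufficiently small $\delta$,*
$$\|\mathbf e(\mathbf z)\|_{L^1(\Sigma_\delta)}\le C\delta\,\|\mathbf e(\mathbf z)\|_{L^1(\Omega)}\qquad\forall\,\mathbf z\in\mathcal Z .$$

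*Proof.* On a coarse triangle $K$ we have $\mathbf e(\mathbf z)=\sum_ig_i'(\lambda_i)E_i$, where $E_i\ne0$ is the symmetric part of $\mathbf J\mathbf d_i\otimes\nabla\lambda_i$. Up to scalar factors and a common invertible left factor, these three rank-one matrices equal $\nabla\lambda_i\otimes\nabla\lambda_i$, so they are linearly independent. Symmetrization has a one-dimensional kernel. Hence the $E_i$ are not all parallel.

Choose $\alpha\in(0,\frac12)$ such that $\Sigma_\delta\cap K\subset K':=\{\mathbf x\in K:\max_i\lambda_i\le1-\alpha\}$ for all small $\delta$. Put $L=\|\mathbf e(\mathbf z)\|_{L^1(K)}$.

Given $i$, choose $k$ with $E_k$ not parallel to $E_i$, and let $j$ be the third index. Apply to $\mathbf e(\mathbf z)$ a linear functional with value $1$ at $E_i$ and $0$ at $E_k$. If $\omega$ is its value at $E_j$, we get
$$\|g_i'(\lambda_i)+\omega g_j'(\lambda_j)\|_{L^1(K)}\le CL .$$
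The parallelogram $\{0<\lambda_i<1-\alpha,\ 0<\lambda_j<\alpha\}$ lies in $K$. By Fubini's theorem there is therefore a constant $c_i$ with $\|g_i'-c_i\|_{L^1(0,1-\alpha)}\le CL$. Integration over $K'$ then gives $|\sum_ic_iE_i|\le CL$.

Every level line of $\lambda_i$ meets $\Sigma_\delta$ in length at most $C\delta$, and $|\Sigma_\delta|\le C\delta$. Integrating the modulus of
$$\mathbf e(\mathbf z)=\sum_i\big(g_i'(\lambda_i)-c_i\big)E_i+\sum_ic_iE_i$$
over $\Sigma_\delta\cap K$ thus gives at most $C\delta L$. It remains to sum over $K$. ∎

The lemma shows that the factor $1/h$ in (3.3) is optimal for every coarse triangulation. Indeed, fix $\delta$ with $C\delta\le\frac12$ and a smooth $\mathbf v\ne\mathbf 0$ with compact support in $\Sigma_\delta\cap\Omega$ and $\mathbf J:\nabla\mathbf v=0$. Then $\|\mathbf e(\mathbf v-\mathbf z)\|_{L^1}\ge\|\mathbf e(\mathbf v)\|_{L^1}$ for all $\mathbf z\in\mathcal Z$. Hence $\mathcal I^h\mathbf v$ stays at a positive distance from $\mathcal Z^h$, while $\|\mathbf J:\nabla\mathcal I^h\mathbf v\|_{L^1}\le Ch$.

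## 4 Structure of the Feasible Set

On the symmetric matrices orthogonal to $\mathbf J$, the criterion $\Phi$ is a norm. Let $\Phi^*$ be its dual norm. If $\mathbf J:\nabla\mathbf v=0$, then $\mathbf s:\nabla\mathbf v\le\Phi(\mathbf s)\Phi^*(\mathbf e(\mathbf v))$ for all symmetric $\mathbf s$. Before discretization, every feasible density therefore satisfies the kinematic inequality of limit analysis,
$$\ell(\mathbf v)\le\int_\Omega\rho\,\Phi^*(\mathbf e(\mathbf v))\,d\mathbf x,\tag{4.1}$$
for all such $\mathbf v$ that vanish on $\Gamma_D$. We now determine which of these inequalities survive discretization.

### 4.1 Consistency

The first lemma holds for $d=2,3$ and all mesh families allowed in Section 1.

**Lemma 4.1.** *Let $\mathbf v\in C^2(\overline\Omega;\mathbb R^d)$ vanish on $\Gamma_D$, with $\mathbf J:\nabla\mathbf v=0$. Every feasible point of (1.1) satisfies (4.1) up to an error $C(h+h/\beta)$. If also (1.2) holds, $h\le\epsilon$ and $M^\epsilon(\rho)\le M_0$, the error is at most*
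$$C\big(h+\sqrt{h\epsilon/\beta}+h\epsilon/\beta\big).$$
*The constants depend on $\mathbf v$, and in the second case on $M_0$.*

*Proof.* Test the equilibrium equation with $\mathcal I^h\mathbf v$. We have $\|\mathbf v-\mathcal I^h\mathbf v\|_{W^{1,\infty}}\le Ch$ (cf. [6]). Since $\Phi^*(\mathbf e(\mathbf v))$ is Lipschitz, replacing $\mathcal P^h\rho$ by $\rho$ costs $O(h)$. The error in (4.1) is thus at most $Ch(1+\|\mathbf s\|_{L^1})$.

Put $\sigma=\mathbf C:\mathbf e(\mathbf u)$. Testing with $\mathbf u$ and using the displacement bound gives
$$\int_\Omega\sigma:\mathbf e(\mathbf u)\,d\mathbf x=\ell(\mathbf u)+\int_\Omega(\sigma-\mathbf s):\mathbf e(\mathbf u)\,d\mathbf x\le C+\frac C\beta\|\mathbf e(\mathbf u)\|_{L^2}.$$
Hence $\|\mathbf s\|_{L^2}\le C(1+1/\beta)$, which proves the first claim.

For the second, let $\bar\rho=\mathcal P^h\rho$, and let $\chi$ be the indicator of $\{\bar\rho\ge\frac12\}$. The constraints give
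$$\beta|\mathbf s-\chi\sigma|_\infty\le\min\{\bar\rho,1-\bar\rho\}\le2W(\bar\rho).$$
Moreover,
$$\int_\Omega W(\bar\rho)\,d\mathbf x=\int_\Omega W(\rho)\,d\mathbf x+\|\rho-\bar\rho\|_{L^2}^2\le C\Big(\epsilon+\frac{h^2}\epsilon\Big)\le C\epsilon .$$
Thus $\|\mathbf s-\chi\sigma\|_{L^1}\le C\epsilon/\beta$. We test with $\mathbf u$ again and use the inverse estimate $|\mathbf e(\mathbf u)|\le C/h$ to obtain
$$\int_\Omega\chi\sigma:\mathbf e(\mathbf u)\,d\mathbf x\le C+\frac{C\epsilon}{\beta h}.$$
Consequently $h\|\mathbf s\|_{L^1}\le C(h+\sqrt{h\epsilon/\beta}+h\epsilon/\beta)$. ∎

### 4.2 Severed Designs

For the rest of this section, $d=2$ and the meshes are uniform refinements of a fixed coarse triangulation.

**Lemma 4.2.** *Every feasible density of (1.1) satisfies (4.1) on $\mathcal Z^h$. Conversely, there is a constant $C_0>0$ with the following property. If $\rho\in\mathcal V^h$, $0\le\rho\le1$, satisfies (4.1) on $\mathcal Z^h$, then the equilibrium equation in (1.1) has a solution with*
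$$\Phi(\mathbf s)\le\mathcal P^h\rho,\qquad|\mathbf s|_\infty\le C_0/h .$$
*In particular, $(\rho,\mathbf 0,\mathbf s)$ is feasible if also $\rho=1$ on $\Gamma_N$ and $1-\mathcal P^h\rho\ge C_0\beta/h$.*

*Proof.* The first claim follows by testing with $\mathbf z\in\mathcal Z^h$, whose strain is piecewise constant.

For the converse, let $Y$ be the space of piecewise constant symmetric fields orthogonal to $\mathbf J$. By assumption, the functional $\mathbf e(\mathbf z)\mapsto\ell(\mathbf z)$ is well defined on $\mathbf e(\mathcal Z^h)\subset Y$ and is dominated by the seminorm $\int_\Omega\rho\,\Phi^*(\cdot)\,d\mathbf x$. Let $\mathbf s^1\in Y$ represent a Hahn–Banach extension. Testing on single elements gives $\Phi(\mathbf s^1)\le\mathcal P^h\rho$, and hence $|\mathbf s^1|\le C$.

The residual $R(\mathbf v)=\ell(\mathbf v)-\int_\Omega\mathbf s^1:\nabla\mathbf v\,d\mathbf x$ vanishes on $\mathcal Z^h$. By Theorem 3.2,
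$$|R(\mathbf v)|\le\frac Ch\|\mathbf J:\nabla\mathbf v\|_{L^1}\qquad\forall\,\mathbf v\in\mathcal V_0^h.$$
A second extension, in $\mathcal W^h$ with the $L^1$-norm, gives $p\in\mathcal W^h$ with $|p|\le C/h$ and $R(\mathbf v)=\int_\Omega p\,\mathbf J:\nabla\mathbf v\,d\mathbf x$. Take $\mathbf s=\mathbf s^1+p\mathbf J$. ∎

A *cut* is a transversal set $\Sigma$, disjoint from $\Gamma_N\cup\Gamma_D$, such that the component of $\overline\Omega\setminus\Sigma$ containing $\Gamma_N$ does not meet $\Gamma_D$. Cuts always exist: take a generic polygonal arc that closely surrounds $\Gamma_N$ and ends on the free boundary on either side of it.

**Theorem 4.3.** *Assume (1.3) and $\mathbf f\ne\mathbf 0$, and let $\Sigma$ be a cut. For every sufficiently small $\delta>0$ there are $c,C,h_0>0$ such that the following holds for $h\le h_0$. Problem (1.1) has a feasible point with $\rho=0$ on $\Sigma_\delta$ if $\beta\le ch$, and it has none if $\beta\ge Ch$.*

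*Proof.* Put $\theta'=(1+\theta)/2$ and take $\delta$ so small that $\Sigma_{3\delta}\cap\Gamma_N=\emptyset$. Give $\rho$ the nodal values $1$ on $\Gamma_N$, $0$ in $\Sigma_{2\delta}$, and $\theta'$ elsewhere. For small $h$ we have $\rho=0$ on $\Sigma_\delta$ and $\rho\ge\theta'$ outside $\Sigma_{3\delta}$. If $\delta$ is small enough, Lemma 3.3 and (1.3) give, for all $\mathbf z\in\mathcal Z$,
$$\int_\Omega\rho\,\Phi^*(\mathbf e(\mathbf z))\,d\mathbf x\ge\theta'(1-C\delta)\int_\Omega\Phi^*(\mathbf e(\mathbf z))\,d\mathbf x\ge\theta\int_\Omega\Phi^*(\mathbf e(\mathbf z))\,d\mathbf x\ge\ell(\mathbf z).$$
No triangle has three vertices on $\Gamma_N$, so $1-\mathcal P^h\rho\ge(1-\theta')/3$. Lemma 4.2 yields feasibility for $\beta\le(1-\theta')h/(3C_0)$.

For the converse, let $U$ be the component of $\overline\Omega\setminus\Sigma$ containing $\Gamma_N$. Let $\zeta$ be the indicator of $U$ multiplied by a smooth function that vanishes near $\Sigma$ and equals one outside $\Sigma_{\delta/2}$. Then $\zeta$ is smooth on $\overline\Omega$. Choose an affine function $\psi$ with $\mathbf J\nabla^\perp\psi=\mathbf f$, and put $\mathbf v=\mathbf J\nabla^\perp(\zeta\psi)$.

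This field satisfies the assumptions of Lemma 4.1, equals $\mathbf f$ on $\Gamma_N$, and has no strain outside $\Sigma_\delta$. If a feasible density vanishes on $\Sigma_\delta$, it follows that $|\mathbf f|^2\le C(h+h/\beta)$. For small $h$ this bounds $\beta/h$. ∎

### 4.3 The Limit Problem

Define
$$\mathcal A=\{\rho\in H^1(\Omega)\mid0\le\rho\le1,\ \rho=1\text{ on }\Gamma_N,\ (4.1)\text{ holds for all }\mathbf v\in\mathcal Z\}.$$
This set is defined through the coarse triangulation. It involves neither $\mathbf C$ nor $u^{\max}$.

**Theorem 4.4.** *Assume (1.3), fix $\epsilon>0$, and let $h\to0$ with $\beta=\beta(h)$.*

1. *Weak $H^1$-limits of feasible densities of (1.1) lie in $\mathcal A$.*
2. *If $\beta=o(h)$, every $\rho\in\mathcal A$ is an $L^2$-limit of feasible densities. If $\beta=o(h^{3/2})$, it is a strong $H^1$-limit of feasible densities.*

*Consequently, for $\beta=o(h^{3/2})$ the optimal values converge to $\min_{\mathcal A}M^\epsilon$. The optimal densities are bounded in $H^1$, and their weak cluster points minimize $M^\epsilon$ over $\mathcal A$.*

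*Proof.* For the first assertion, apply Lemma 4.2 with $\mathcal I^h\mathbf z$, where $\mathbf z\in\mathcal Z$, and pass to the limit.

For the second, let $\Pi^h\rho\in\mathcal V^h$ take the value one at the nodes on $\Gamma_N$. At every other node let it equal the mean of $\rho$ over the adjacent triangles. This is an operator of Clément type [10], and $0\le\Pi^h\rho\le1$. With $\widetilde T$ the patch around $T$, the Poincaré and Friedrichs inequalities give
$$h^{-1}\|\rho-\Pi^h\rho\|_{L^2(T)}+\|\nabla\Pi^h\rho\|_{L^2(T)}\le C\|\nabla\rho\|_{L^2(\widetilde T)}.$$
Nodes interior to a coarse triangle have centrally symmetric patches. Hence $\Pi^h$ reproduces affine functions except on elements of total area $O(h)$. Together with the local estimate, this gives $\Pi^h\rho\to\rho$ in $H^1$. Since $d=2$, we also have
$$\omega_h:=\|\mathcal P^h(\Pi^h\rho-\rho)\|_{L^\infty}\le C\max_T\|\nabla\rho\|_{L^2(\widetilde T)}\to0 .$$

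Let $\phi_N$ be the sum of the nodal basis functions on $\Gamma_N$. It satisfies $\mathcal P^h\phi_N\le\frac23$ and $\|\nabla\phi_N\|_{L^2}\le Ch^{-1/2}$. Put $\kappa=3C_0\beta/h$ and $\eta=(\omega_h+\kappa)/(1-\theta)$, both of which tend to zero, and define
$$\rho^h=(1-\kappa)\big((1-\eta)\Pi^h\rho+\eta\big)+\kappa\phi_N .$$
For small $h$ we have $0\le\rho^h\le1$, $\rho^h=1$ on $\Gamma_N$, and
$$(1-\eta)\mathcal P^h\rho+\eta\theta\le\mathcal P^h\rho^h\le1-\kappa/3 .$$
Both $\rho$ and the constant $\theta$ satisfy (4.1) on $\mathcal Z^h$, so $\rho^h$ does too. By Lemma 4.2 it is feasible. Clearly $\rho^h\to\rho$ in $L^2$, and the convergence holds in $H^1$ if $\kappa h^{-1/2}\to0$.

Finally, $\mathcal A$ contains $\rho\equiv1$ by (1.3). On densities with values in $[0,1]$, the functional $M^\epsilon$ is coercive, strongly continuous and sequentially weakly lower semicontinuous in $H^1$. The remaining claims therefore follow from assertions 1 and 2. ∎

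## 5 Behaviour of Minimizers

We now let the interface width tend to zero. The feasible sets of (1.1) and of the augmented problem are compact, so minimizers exist whenever there is a feasible point. Fix $H>0$ such that the inward normal segments of length $H$ starting on $\Gamma_N$ lie in $\overline\Omega$. In the model problem we take $H=1$.

### 5.1 Vanishing Mass

**Theorem 5.1.** *Let $\sqrt2\,\gamma H>1$. There are $c,C,\epsilon_0>0$ such that, for $h\le\epsilon\le\epsilon_0$, global minimizers exist and satisfy*
$$\int_\Omega\rho\,d\mathbf x\le C\mu\quad\text{for (1.1)},\qquad\int_\Omega\rho\,d\mathbf x\le C\Big(\mu+\frac\beta{h\epsilon}\Big)\quad\text{for the augmented problem}$$
*in each of the following cases.*

*(a) The model problem with $d=2$ or $3$, where $\beta\le2h/\tau$ for (1.1) and $\beta\le h/\tau$ for the augmented problem. Here $\mu=\epsilon+h/\epsilon$.*

*(b) Uniform refinements of a plane triangulation, a load with $\ell=0$ on $\mathcal Z$, and $\beta\le ch$. Here $\mu=\epsilon+h/\epsilon+\beta\epsilon^{1/2}h^{-3/2}$.*

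*Proof.* We use the one-dimensional estimate and the optimal profile from the Modica–Mortola theory (cf. [13]). Put $c_W=\int_0^1\sqrt{2W(\xi)}\,d\xi$.

*Step 1: lower bound.* Let $\rho$ be feasible. Consider a normal segment of length $H$ starting on $\Gamma_N$, and let $m$ be the minimum of $\rho$ on it. Since $\sqrt{2W}\le1/\sqrt2$, Young's inequality gives
$$\int_0^H\Big(\frac\epsilon2|\rho'|^2+\frac1\epsilon W(\rho)\Big)\ge\int_m^1\sqrt{2W}\ge c_W-\frac m{\sqrt2}\ge c_W-\frac1{\sqrt2H}\int_0^H\rho .$$
Integration over $\Gamma_N$ yields
$$M^\epsilon(\rho)\ge c_W|\Gamma_N|+\Big(\gamma-\frac1{\sqrt2H}\Big)\int_\Omega\rho\,d\mathbf x .\tag{5.1}$$
It thus suffices to construct feasible points whose objective value exceeds $c_W|\Gamma_N|$ by at most the asserted bounds.

*Step 2: a boundary layer.* Let $q(\xi)=\frac12(1+\cos(\sqrt2\xi))$ for $0\le\xi\le\pi/\sqrt2$, and $q=0$ beyond. Then $(q')^2=2W(q)$. With $r=\operatorname{dist}(\cdot,\Gamma_N)$ define
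$$\rho^*=q(r/\epsilon),\qquad\rho^0=\mathcal I^h\big((1-48r)\rho^*\big).$$
For small $\epsilon_0$ we have $48r\le1$ on every element that meets the support of $\rho^*$. Thus $0\le\rho^0\le1$ and $\rho^0=1$ on $\Gamma_N$.

Both functions are supported in $\{r\le C\epsilon\}$. This set has volume $O(\epsilon)$, of which only $O(\epsilon^2)$ lies outside the prism over $\Gamma_N$. Therefore $M^\epsilon(\rho^*)\le c_W|\Gamma_N|+C\epsilon$.

As $\Gamma_N$ is convex, $|\nabla^2r|\le C/r$. Together with $|q'(\xi)|\le\xi$ this gives $|\nabla^2\rho^*|\le C/\epsilon^2$. The function $r\rho^*$ has size $O(\epsilon)$ and bounded gradient. Hence
$$|\rho^0-\rho^*|+\epsilon|\nabla(\rho^0-\rho^*)|\le C(\epsilon+h/\epsilon),$$
and it follows that
$$M^\epsilon(\rho^0)\le c_W|\Gamma_N|+C(\epsilon+h/\epsilon).\tag{5.2}$$

*Step 3: problem (1.1) in case (a).* We claim that the pressure from Lemma 2.1 satisfies
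$$\frac{2h}\tau|p|\le1-\mathcal P^h\rho^0 .\tag{5.3}$$
On simplices where $\rho^0$ vanishes identically, this follows from (2.1). Every other simplex has the corner $\mathbf x$ of its cube as a vertex, and there
$$1-\rho^0(\mathbf x)\ge48r(\mathbf x)\ge48(1-x_1).$$
Averaging over the at most four vertices gives $1-\mathcal P^h\rho^0\ge12(1-x_1)$, so (2.1) applies again. Thus $(\rho^0,\mathbf 0,p\mathbf J)$ is feasible for $\beta\le2h/\tau$, and (5.1), (5.2) give the bound.

*Step 4: problem (1.1) in case (b).* Lemma 4.2 with $\rho\equiv0$ provides an equilibrated stress $p\mathbf J$ with $|p|\le C_0/h$. Choose $c=1/(6C_0)$, so that $\kappa=6C_0\beta/h\le1$. With $\phi_N$ as in the proof of Theorem 4.4, set
$$\rho^1=(1-\kappa)\rho^0+\kappa\phi_N .$$
Then $2\beta|p|\le\kappa/3\le1-\mathcal P^h\rho^1$, so $(\rho^1,\mathbf 0,p\mathbf J)$ is feasible.

Put $\nu=\kappa\sqrt{\epsilon/h}\ge\kappa$. The difference $\rho^1-\rho^0$ is bounded by $\kappa$ and supported in a set of area $O(\epsilon)$. Also $\sqrt\epsilon\|\nabla\rho^1\|_{L^2}\le\sqrt\epsilon\|\nabla\rho^0\|_{L^2}+C\nu$. Hence
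$$M^\epsilon(\rho^1)\le M^\epsilon(\rho^0)+C(\nu+\nu^2).$$
This proves the bound if $\nu\le1$. For $\nu>1$ it follows from $\rho\le1$.

*Step 5: the augmented problem.* Let $\tilde\rho=\rho^0$ in case (a) and $\tilde\rho=\rho^1$ in case (b). In both cases $2\beta|p|\le1-\mathcal P^h\tilde\rho$. Put $\eta=\beta\|p\|_{L^\infty}\le\min\{\frac12,C\beta/h\}$ and $\rho=\eta+(1-\eta)\tilde\rho$. Then
$$\beta|p|\le\min\{\mathcal P^h\rho,\,1-\mathcal P^h\rho\},$$
so $(\rho,\mathbf 0,p\mathbf J)$ satisfies (1.1) and (1.2). Passing from $\tilde\rho$ to $\rho$ does not increase the gradient term, and it increases the other terms by at most $C\eta/\epsilon$. ∎

Case (b) can include every load. Let $\Omega$ be a convex quadrilateral, clamped on two adjacent sides and divided by the diagonal through their common vertex. If the field (3.1) vanishes on $\{\lambda_3=0\}$, then $g_1$ and $g_2$ are constant and $\mathbf z=(g_3(\lambda_3)-g_3(0))\mathbf J\mathbf d_3$. The directions $\mathbf J\mathbf d_3$ of the two triangles are not parallel, so continuity across the diagonal forces $\mathcal Z=\{\mathbf 0\}$. This is the familiar example of complete locking.

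The condition on the load in (b) is also necessary. If $\ell(\mathbf z)>0$ for some $\mathbf z\in\mathcal Z$, then (4.1) with $\mathbf v=\mathcal I^h\mathbf z$ bounds the mass away from zero for all $\beta$ and all small $h$.

### 5.2 Sharpness of the Thresholds

**Theorem 5.2.** *Consider the model problem, or any plane problem with $\mathbf f\ne\mathbf 0$, and let $M_0>0$. There are $m_0,C,h_0>0$ such that, for $h\le h_0$, the bound $\int_\Omega\rho\,d\mathbf x\ge m_0$ holds*

1. *for every feasible point of (1.1), if $\beta\ge Ch$;*
2. *for every feasible point of the augmented problem with $M^\epsilon(\rho)\le M_0$, if $h\le\epsilon$ and $\beta\ge Ch\epsilon$.*

*Proof.* There is a field $\mathbf v$ as in Lemma 4.1 with $\ell(\mathbf v)>0$. In the model problem take $\mathbf v=\mathbf J(x_1^2\mathbf i_1-2x_1x_2\mathbf i_2)$. In the plane case take $\mathbf v=\mathbf J\nabla^\perp(\zeta\psi)$, where $\psi$ is affine with $\mathbf J\nabla^\perp\psi=\mathbf f$, and $\zeta$ is smooth, equal to one near $\Gamma_N$ and zero near $\Gamma_D$.

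For small $h_0$ and large $C$, the errors in Lemma 4.1 are at most $\ell(\mathbf v)/2$. The assertion follows with $m_0=\ell(\mathbf v)/(2\|\Phi^*(\mathbf e(\mathbf v))\|_{L^\infty})$. ∎

## 6 Conclusions

For degenerate von Mises criteria, the parameter $\beta$ in (1.1) cannot simply be taken sufficiently small. A strain of order $1/h$ in a void element must be allowed if admissible states are to be retained. The same inequality then allows a pressure of order $1/h$, which is enough to carry load. In the tension problem of Theorem 2.2 these two requirements leave no usable value of $\beta$. In the plane, severed designs become feasible at the same order on every uniformly refined triangulation, under the load assumptions of Theorem 4.3.

Adding (1.2) makes the 0–1 reformulation exact for $\beta\le ch$, since then $\mathbf s=\chi\sigma$ and $|\sigma|_\infty\le C/h$. The relaxed tension problem nevertheless collapses for $\beta=o(h\epsilon)$. In the window $h\epsilon\ll\beta\le ch$, with $h\le\epsilon$, Lemma 4.1 shows that limits of designs with bounded objective value satisfy (4.1) for all smooth test fields. This is only a necessary condition, and we have not proved convergence to the elastic design problem in that window. We also leave open the analogue of Theorem 3.2 for general tetrahedral meshes.
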